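# Dataset Distillation of Multi-Index Tasks with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a few synthetic points from which a model can be retrained. Kinoshita, Nishikawa and Toyoizumi (2026) analyzed it for two-layer ReLU networks of width $L$ that learn a degree-$p$ polynomial of $r$ directions in $\mathbb R^d$. They obtained memory $\tilde\Theta(r^2d+L)$, using $\tilde\Theta(r^2)$ points for the first layer and $\tilde\Omega(d^4)$ training samples. For the same tasks, network and retraining rule, we determine the optimal memory. When $r>p$, projected gradient matching followed by performance matching produces $r+p-2$ points for the first layer and $\binom{r+p}{p}$ labels for the second. The result is stored in $rd+\binom{r+p}{p}$ numbers, regardless of width and accuracy, and it retrains any sufficiently wide network from a fresh initialization. The sample size is nearly linear in $d$. We prove a matching lower bound in bits for every encoding. We also show that $r+p-2$ is exactly the smallest possible number of first-layer points when $p\ge4$ and $r$ is large.

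## 1 Introduction

### 1.1 Background

Dataset distillation (DD) optimizes a small synthetic dataset so that training on it can stand in for training on the original data (Wang et al., 2018; Zhao et al., 2021). A basic question is how small this dataset can be, and which properties of the task determine its size.

Kinoshita et al. (2026), henceforth KNT, studied this question for non-linear networks trained by gradient methods. They showed that DD extracts the latent subspace of a multi-index model and needs memory $\tilde\Theta(r^2d+L)$. To our knowledge this is the best available bound in their setting.

Their bound leaves a gap. A subspace has only about $rd$ degrees of freedom. The width $L$ is not a property of the task, and it grows with the desired accuracy. Their second-phase data are also built for one reference initialization, which must be available at retraining. We close the gap and remove this dependence on the initialization.

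**Table 1.** Comparison for fixed $p<r$. Here $M_1,M_2$ are the sizes of the two distilled sets, $N$ is the sample size, $J^*$ is the number of random neurons used for distillation, and $\lambda$ is the signal strength of Assumption 3.2.

| | KNT | This paper | Lower bound |
|---|---|---|---|
| $M_1$ | $\tilde\Theta(r^2)$ | $r+p-2$ | $r+p-2$ for $p\ge4$ and large $r$ |
| $M_2$ | $\Theta(L)$ | $\binom{r+p}{p}$ | |
| Memory | $\tilde\Theta(r^2d+L)$ | $rd+\binom{r+p}{p}$ | same order, measured in bits |
| $N$ and $J^*$ in the first phase | $\tilde\Omega(r^{8p+1}d^4/\lambda^2)$ | $\tilde\Omega(d/\lambda^2)$ | |
| Initialization at retraining | fixed | fresh | |

### 1.2 Contributions

- Projected gradient matching recovers the latent subspace with $N$ and $J^*$ nearly linear in $d$. With only one matching step, nearly quadratic suffices (Theorem 4.1).
- For the first layer, $r+p-2$ points suffice, at the width required by KNT (Theorem 4.2).
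- For the second layer, $\binom{r+p}{p}$ labels suffice at every accuracy, for all sufficiently large widths (Theorems 4.3 and 4.4).
- We prove matching lower bounds on the number of first-layer points and on the total memory (Theorems 4.5 and 4.6).

### 1.3 Related Works

Three lines of work are relevant.

The first concerns DD algorithms. We use performance matching (PM; Wang et al., 2018), gradient matching (GM; Zhao et al., 2021), and the progressive strategy of X. Chen et al. (2024), all as formulated by KNT. Writing synthetic inputs as combinations of shared vectors goes back to Deng and Russakovsky (2022). KNT store their second dataset in this way too.

The second is the theory of DD. Izzo and Zou (2023), Maalouf et al. (2023) and Y. Chen et al. (2024) bound distilled sizes for linear and kernel regression. Bo et al. (2025) interpret DD objectives as spectral filters. The closest work is KNT, who found that a GM step approximately multiplies a synthetic input by the expected Hessian.

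The third is feature learning. The layer-wise training scheme, and the approximation of polynomials by inverting moments of the weights, are due to Damian et al. (2022). Estimating the subspace from the expected Hessian is the method of Li (1992). Zhang et al. (2025) reach $d^{1+o(1)}$ samples by showing that training from a very small initialization performs power iteration. Our first phase applies that idea to synthetic inputs, with an argument in the style of Hardt and Price (2014). Near-linear sample complexity for *learning* these tasks is thus known. Our contribution concerns *distilling* them.

The proofs also use the dual basis of Chung–Yao interpolation (Chung and Yao, 1977; see Holtz and Ron, 2011, for its relation to zonotopes). Obtaining polynomials from small weights is a classical device (Pinkus, 1999).

**Organization.** Section 2 defines the distillation algorithms and Section 3 the setting. Section 4 states the results and Section 5 discusses them. Complete proofs are in the appendices.

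**Notation.** The constants $C,c>0$, and those in $O(\cdot)$, depend only on the degree $p$, the noise level $\zeta$ and the surrogate $h$ below. The notation $\tilde O$ also hides logarithms. The norm $\|\cdot\|$ is Euclidean for vectors, the operator norm for matrices, and the Gaussian $L^2$ norm for functions. We write $\mathrm{St}$ for the set of $d\times k$ matrices with orthonormal columns. For a symmetric $j$-tensor $T$ and $|I|=j$, we set $T(c_I)=\langle T,\bigotimes_{m\in I}c_m\rangle$.

## 2 Preliminaries

### 2.1 General Strategy

Let $\mathcal L(\theta,\mathcal D)=\frac1{2|\mathcal D|}\sum_{(x,y)\in\mathcal D}(f_\theta(x)-y)^2$. A *teacher* trains on real data and a *student* on synthetic data. Distillation updates the synthetic data by comparing the two, and *retraining* uses only the synthetic data. Progressive DD builds one set per phase: $\mathcal D_1^S$ for the first layer ($t=1$) and $\mathcal D_2^S$ for the second ($t=2$).

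### 2.2 Distillation Algorithms

**Definition 2.1 (Projected GM).** The matching loss is one minus the inner product of the teacher and student gradients with respect to a neuron's weight, averaged over neurons and over a batch of initializations. One step applies gradient descent to the synthetic inputs, with step size $\eta$ and weight decay $1/\eta$. It then moves them to a nearest point of a prescribed constraint set.

Without the projection, this is the one-step GM of KNT.

**Definition 2.2 (One-step PM).** Let $\theta(\mathcal D^S)$ be the result of one student gradient step on $\mathcal D^S$. PM runs gradient descent on the labels of $\mathcal D^S$ to minimize the loss of $\theta(\mathcal D^S)$ on real data.

## 3 Problem Setting and Assumptions

### 3.1 Task Setup

**Assumption 3.1.** Samples are i.i.d., with $x\sim N(0,I_d)$ and $y=f^*(x)\pm\zeta$ for an independent fair sign. The target is $f^*(x)=\sigma^*(B^\top x)$, where $B^\top B=I_r$, the link $\sigma^*$ is a polynomial of degree at most $p$, and $\|f^*\|=1$. We take $p\ge2$ and write $S^*=\mathrm{range}(B)$.

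**Assumption 3.2.** The matrix $H=\mathbb E\nabla^2f^*(x)$ has rank $r$. Its smallest nonzero singular value is denoted by $\lambda$.

The normalization gives $\lambda\le\sqrt2$. We measure error by $\mathcal E(f)=\|f-f^*\|^2$. This controls the criterion of KNT, since $\mathbb E|f(x)-y|-\zeta\le\sqrt{\mathcal E(f)}$.

### 3.2 Trained Model

The network is $f_\theta(x)=\sum_{i=1}^La_i\sigma(\langle w_i,x\rangle+b_i)$, with $\sigma(s)=\max(s,0)$ and $\sigma'(s)=1[s>0]$.

**Assumption 3.3.** The width is even. For $i\le L/2$, the signs $a_i\sim\mathrm{Unif}\{\pm1\}$ and weights $w_i\sim N(0,I_d/d)$ are independent. We set $a_{L+1-i}=-a_i$, $w_{L+1-i}=w_i$ and $b=0$. In the student gradient at $t=1$, and only there, $\sigma$ is replaced by a $C^3$ function $h$ with $h''(0)>0$.

Every surrogate allowed by KNT qualifies. By symmetry, $f_\theta\equiv0$ at initialization.

### 3.3 Optimization Dynamics and Algorithms

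**Definition 3.4 (Retraining).** Starting from an initialization $\theta^{(0)}$, set $W^{(1)}=-\eta_1\nabla_W\mathcal L(\theta^{(0)},\mathcal D_1^S)$. Draw $b\sim N(0,I_L)$ and reset $a=0$. Then take one gradient step of size $\eta_2$ in $a$ on $\mathcal D_2^S$.

This is the retraining rule that KNT use with PM. Put
$$k=\max(r,p+1),\qquad M=k+p-1,\qquad D=\binom{k+p}{p},$$
and assume $k\le d$. We fix a *frame* $c_1,\dots,c_M\in\mathbb R^k$ (Lemma B.3) satisfying
$$\sum_mc_m=0,\qquad\sum_mc_mc_m^\top=I_k,\tag{1}$$
and *anchors* $\hat z_1,\dots,\hat z_D\in\mathbb R^k$ (Lemma B.7). Both depend only on $(k,p)$.

**Algorithm 1.** The input consists of two independent training sets of size $N$, a number of steps $\xi\ge1$, and a scale $\rho\in(0,1]$. Fix $0<\nu\le N^{-3}$.

1. Center the labels of the first training set. Draw a batch of initializations, of any width, containing $J^*$ independent weight vectors in total. Add the reflection $(a,-W,0)$ of each initialization.
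2. Draw $U$ uniformly from $\mathrm{St}$ and start from the points $(\nu Uc_m,1)$, $m\le M$. Run $\xi$ steps of projected GM with constraint set $\{(\nu Uc_m)_{m\le M}:U\in\mathrm{St}\}$.
3. With the final $U$, output $\mathcal D_1^S=\{(Uc_m,1)\}_{m<M}$. Its size is $M_1=k+p-2$.
4. Set $\mathcal D_2^S=\{(U\hat z_m/\rho,\hat y_m)\}_{m\le D}$. Starting from $\hat y=0$, run PM on the second training set. The student follows Definition 3.4 from an independent initialization of width $L$.

A network of width $L$ is always retrained with $\eta_1=\rho M_1/\sqrt M$ and $\eta_2=D/L$.

Compared with KNT, the GM step is projected, may be repeated, and acts on small inputs. We also add reflections, split the sample, and use centering as the only preprocessing.

## 4 Main Result

Assumptions 3.1–3.3 hold throughout. We first describe what the distilled inputs encode, then bound the sizes of the two datasets, and finally prove optimality. Write
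$$\iota=\log(NJ^*d),\qquad\delta^2=\iota^{p+1}\Big(\frac dN+\frac d{J^*}\Big).$$

### 4.1 Structure Distillation and the First Dataset

**Theorem 4.1 (Subspace recovery).** Suppose $\delta+d^{-1/2}\le c\lambda$. With probability at least $0.99$,
$$\|(I-UU^\top)B\|\le\Delta:=\frac{C\delta}{\lambda}+C\sqrt{rd}\,\gamma^\xi,\qquad\gamma=\frac{C(\delta+\sqrt r/d)}{\lambda}\le\frac12.$$

In particular,
$$\Delta^2=\begin{cases}\tilde O\big(\lambda^{-2}(d/N+d/J^*)\big),&\xi\ge\log_2N,\\[1mm]\tilde O\big(r\lambda^{-2}(d^2/N+d^2/J^*+r/d)\big),&\xi=1.\end{cases}$$
In the first case the error tends to zero for fixed $d$, with no residual $o_d(1)$ term.

**Theorem 4.2 (First dataset).** Under the hypothesis of Theorem 4.1, retrain the first layer on the $k+p-2$ points of $\mathcal D_1^S$, with $\rho=(4\log L)^{-1/2}$. Let the teacher fit $a$ on the second training set by $O(\sqrt N\log N)$ steps of gradient descent, with suitable step size and weight decay. With probability at least $0.99$, the resulting network satisfies
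$$\mathcal E(f_\theta)\le p\Delta^2+\tilde O\Big(\frac{r^{3p}}L+\frac{r^{3p}}{\sqrt N}\Big).$$

Under the hypotheses of KNT's Theorem 4.2, this gives their error bound with $k+p-2$ points in place of $\tilde\Omega(r^2)$. Storing $U$ and $a$ costs $kd+L$ numbers.

### 4.2 Distillation of the Second Phase $t=2$

We next remove the term $L$.

**Theorem 4.3 (Second dataset).** There is a constant $A=A(k,p)\ge1$ with the following property. Under the hypothesis of Theorem 4.1, let
$$0<\varepsilon\le c,\qquad\rho=\sqrt{\varepsilon/A},\qquad N\ge CD\iota^{p+1},\qquad L,L'\ge(A/\varepsilon)^{p+1}.$$
Run Algorithm 1 with $\lceil CA\varepsilon^{-p}\log(1/\varepsilon)\rceil$ PM steps of suitable size. Retrain a network of width $L'$ on $(\mathcal D_1^S,\mathcal D_2^S)$ from a fresh initialization. With probability at least $0.99$,
$$\mathcal E(f_\theta)\le p\Delta^2+C\Big(\frac DN+\varepsilon\Big).$$

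**Theorem 4.4 (Memory).** Let $d\ge C\lambda^{-2}$ and $\varepsilon\le c$. With $N=J^*=\tilde O((d/\lambda^2+r^p)/\varepsilon)$, Algorithm 1 yields data with the following guarantee: at any sufficiently large width, retraining attains $\mathcal E\le\varepsilon$ with probability at least $0.99$.

The data are determined by $kd+D$ numbers, which equals $rd+\binom{r+p}p$ when $r>p$. For every $r$, they can be rounded to
$$O\Big(\Big(rd+\binom{r+p}p\Big)\log\frac1\varepsilon\Big)\ \text{bits}$$
with the same guarantee.

As in KNT, inputs that are prescribed combinations of stored vectors are not stored again. The frame and anchors carry no information about the task. Storing them as well would add $O(kD)$ numbers, independently of $d$, $L$ and $\varepsilon$.

### 4.3 Lower Bounds

Let $\mathsf H_j(f)=\mathbb E[f(x)\mathrm{He}_j(x)]$ denote the $j$-th Hermite tensor of $f$.

**Theorem 4.5 (Number of points).** Let $W^{(1)}$ be obtained as in Definition 3.4 from any dataset of $M_1$ points. Let the width, the step size, the biases and the final second layer be arbitrary.

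(a) If $M_1<r$, then $\mathcal E(f_\theta)\ge\lambda^2/2$.

(b) Let $p\ge4$ and $r\ge r_0(p)$. There is a proper algebraic subset $\mathcal Z$ of the symmetric $p$-tensors on $\mathbb R^r$, depending only on $(r,p)$, such that $M_1<r+p-2$ implies
$$\mathcal E(f_\theta)\ge\mathrm{dist}(\mathsf H_p(\sigma^*),\mathcal Z)^2/p!.$$
One can take $r_0(4)=8$.

For a generic link, the bound in (b) is positive and does not depend on $d$, $L$ or $N$. Hence $r+p-2$ is the exact number of points needed for vanishing error when $p\ge4$ and $r$ is large. By (a), the same holds for $p=2$ and $r\ge3$.

**Theorem 4.6 (Number of bits).** Let $r\le d/2$ and $\varepsilon\le c$. Consider any randomized encoder with access to $f^*$ that outputs $\mathsf b$ bits, and any randomized decoder. Suppose that, for every target with $\lambda\ge r^{-1/2}$, the decoded function has $\mathcal E\le\varepsilon$ with probability at least $1/2$. Then
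$$\mathsf b\ge c\Big(rd+\binom{r+p}p\Big)\log\frac1\varepsilon.$$

Theorem 4.4 attains this bound, up to a constant factor, whenever $d\ge Cr$.

### 4.4 Proof Sketch

**(i) Feature extraction.** For small inputs the GM update is nearly affine. Its constant part cancels because $\sum_mc_m=0$. What remains is subspace iteration with a matrix whose population version has $S^*$ as an exact invariant subspace.

**(ii) Few points give enough weights.** The retrained weights are subset sums of the distilled inputs. Finite differences over these sums reveal the values $T(c_I)$ of a tensor $T$. With $k+p-1$ generic vectors, those values determine every symmetric tensor of order at most $p$. The random signs $a_i$ supply the last vector $c_M$, so it need not be stored.

**(iii) Few labels give every polynomial.** The retrained network is a combination of $D$ sections of a kernel. We show that the degree-$p$ Taylor polynomials of these sections span all polynomials of degree at most $p$. A linear relation among them would force the ReLU singularities to cancel, which (ii) rules out.

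## 5 Discussion and Conclusion

**Comparison with prior works.** KNT use $\tilde\Theta(r^2)$ points so that the retraining gradient concentrates around its mean. We only need its distribution to be non-degenerate on polynomials. Their second dataset reproduces all $L$ output weights of one network. Ours reproduces the function, so it transfers to other widths and initializations.

**Limitations.**

- The upper bounds concern Algorithm 1. We do not claim them for KNT's unprojected update.
- Removing $L$ from the memory requires width $(A/\varepsilon)^{p+1}$, and we have not estimated how $A$ grows with $r$. At the smaller width $\tilde O(r^{3p}/\varepsilon)$, our memory bound is $kd+L$.
- Theorem 4.5 is specific to one-step retraining. For $p=3<r$ it leaves a gap of one point.
- For $r\le p$ we use $2p-1$ points, which need not be minimal. KNT use one point when $r=1$.

In conclusion, gradient-based distillation of these tasks attains the memory of the best possible encoding, up to a factor depending on the degree.

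## Appendix A. Further Notation and Standard Facts

We call an event *likely* if it fails with probability at most $10^{-4}$. By Markov's inequality, an expectation bound gives a likely bound after enlarging $C$. Each theorem uses fewer than 100 likely events. The constants in the hypotheses are chosen last.

**(A1) Gaussian analysis.** We have $\|f\|^2=\sum_j\|\mathsf H_j(f)\|_F^2/j!$, and the Poincaré inequality $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$. If $U^\top U=I$, then $\mathsf H_j(P(U^\top\cdot))=U^{\otimes j}\mathsf H_j(P)$. A polynomial $P$ of degree at most $p$ satisfies $\mathbb E\|\nabla^jP\|_F^2\le p^j\|P\|^2$, and $\|P\|_{L^s}\le s^{p/2}\|P\|$ for $s\ge2$. Taking $s$ of order $\iota$ bounds maxima over the sample.

**(A2) Matrix sums** (Tropp, 2015, Theorem I). Let $S_1,\dots,S_n$ be i.i.d. $m\times m$ matrices, and put $v=\max(\|\mathbb ES_1S_1^\top\|,\|\mathbb ES_1^\top S_1\|)$. Then
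$$\mathbb E\Big\|\frac1n\sum_iS_i-\mathbb ES_1\Big\|\le C\sqrt{\frac{v\log2m}n}+\frac{C\log2m}n\Big(\mathbb E\max_i\|S_i\|^2\Big)^{1/2}.$$

**(A3) Singular values.** Let $N\ge d$. An $N\times d$ matrix whose rows are i.i.d. standard Gaussian, or i.i.d. uniform on $\sqrt d\,S^{d-1}$, likely has norm at most $C\sqrt N$ (Vershynin, 2018, Theorem 4.6.1). The inverse of a standard Gaussian $r\times r$ matrix likely has norm at most $C\sqrt r$ (Edelman, 1988).

**(A4) Packing subspaces** (due to Szarek; see Pajor, 1998). For $r\le d/2$ and $0<s\le c$, there are at least $(c/s)^{r(d-r)}$ orthogonal projections of rank $r$ in $\mathbb R^d$ with pairwise Frobenius distances at least $s\sqrt r$.

## Appendix B. Proof of Main Theorems: Upper Bounds

We follow the phases of Algorithm 1.

### B.1 $t=1$ Distillation

Let $y_n'$ be the centered labels and put $g(w)=\frac1N\sum_ny_n'x_n\sigma'(\langle w,x_n\rangle)$. Write the independent weights as $w_j=\omega_j/\sqrt d$, with $\omega_j\sim N(0,I_d)$. Since $f_\theta\equiv0$ and $a_i^2=1$, the matching loss at inputs $(\tilde x_m)$ is $1-\frac1M\sum_m\Phi(\tilde x_m)$, where
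$$\Phi(x)=\frac1{2J^*}\sum_j\sum_{w=\pm w_j}\langle g(w),x\rangle\,h'(\langle w,x\rangle).$$
Define
$$\bar g(\omega)=g(\omega)-g(-\omega)=\frac1N\sum_ny_n'x_n\,\mathrm{sign}\langle\omega,x_n\rangle.$$
Differentiating gives $\nabla^2\Phi(0)=(c_h/d)\hat H$, where $c_h=\sqrt{2/\pi}\,h''(0)$ and
$$\hat H=\sqrt{\frac{\pi d}2}\,\frac1{2J^*}\sum_j\big(\bar g(\omega_j)\omega_j^\top+\omega_j\bar g(\omega_j)^\top\big).$$
With $\bar f=f^*-\mathbb Ef^*$, the population counterpart of $\hat H$ is $\bar H=\sqrt d\,\mathbb E[\bar f(x)xx^\top/\|x\|]$.

**Lemma B.1.** The matrix $\bar H$ preserves $S^*$ and its orthogonal complement. On the complement its norm is at most $\sqrt{3r}/d$. Moreover, $\|\bar H-H\|\le\sqrt{6/d}$.

*Proof.* The matrix $\bar H$ commutes with the reflection through $S^*$, which gives the first claim.

Put $x^\circ=x/\|x\|$, which is independent of $\|x\|$. Stein's identity gives $H=\mathbb E[\bar fxx^\top]$. For a unit vector $u$, Cauchy–Schwarz yields
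$$|u^\top(\bar H-H)u|\le\big(\mathbb E\langle u,x^\circ\rangle^4\,\mathbb E(d-\|x\|^2)^2\big)^{1/2}\le\sqrt{6/d}.$$

Now let $u\perp S^*$ and $F=\langle u,x\rangle^2/\|x\|$. The function $\bar f$ is centered and depends only on $B^\top x$. Cauchy–Schwarz and the Poincaré inequality in that variable give
$$(\mathbb E\bar fF)^2\le\mathbb E\|B^\top\nabla F\|^2=\mathbb E\langle u,x^\circ\rangle^4\|B^\top x^\circ\|^2=\frac{3r}{d(d+2)(d+4)}.$$
Since $u^\top\bar Hu=\sqrt d\,\mathbb E\bar fF$, the bound on the complement follows. ∎

**Lemma B.2.** If $\delta\le1$, then likely $\|\hat H-\bar H\|\le C\delta$ and $\sup_w\|g(w)\|\le C$.

*Proof.* *Fluctuation of the data.* We have
$$\mathbb E_\omega\hat H=\frac{\sqrt d}N\sum_ny_n'\frac{x_nx_n^\top}{\|x_n\|}.$$
Let $S=\upsilon\sqrt d\,xx^\top/\|x\|$, where $\upsilon$ is either $1$ or $y-\mathbb Ef^*$. By (A1), $\|\mathbb ES^2\|=d\|\mathbb E\upsilon^2xx^\top\|\le Cd$ and $\mathbb E\max_n\|S_n\|^2\le Cd^2\iota^{p+1}$. By (A2), both empirical means are likely within $C\delta$ of their expectations.

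The expectation has norm at most one for $\upsilon=1$, and equals $\bar H$ for the other choice. The mean label is likely within $C/\sqrt N$ of $\mathbb Ef^*$. Hence $\|\mathbb E_\omega\hat H-\bar H\|\le C\delta$.

*Fluctuation of the neurons.* Let $X$ and $X^\circ$ have rows $x_n$ and $x_n^\circ$. Condition on the likely events
$$\|X\|^2\le CN,\quad\|X^\circ\|^2\le CN/d,\quad\|y'\|^2\le CN,\quad\max_n|y_n'|^2\le C\iota^p.$$
They give $\|g(w)\|\le\|X\|\|y'\|/N\le C$ for all $w$.

The covariance of $(\mathrm{sign}\langle\omega,x_n\rangle)_n$ is obtained by applying $\frac2\pi\arcsin$ entrywise to $X^\circ X^{\circ\top}$. It is therefore a convex combination of Hadamard powers of that matrix. Hadamard multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. So the covariance has norm at most $CN/d$, and
$$\|\mathbb E_\omega\bar g\bar g^\top\|\le N^{-2}\cdot CN\cdot C\iota^p\cdot CN/d\le C\iota^p/d.$$
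Also $\mathbb E\|\omega\|^21[\|\omega\|^2>2d]\le2\,\mathrm{Var}(\|\omega\|^2)/d=4$. For $S=\bar g(\omega)\omega^\top$ we conclude that
$$\|\mathbb ESS^\top\|\le C\iota^p,\qquad\|\mathbb ES^\top S\|\le C,\qquad\mathbb E\max_j\|S_j\|^2\le Cd\iota.$$
By (A2), likely
$$\|\hat H-\mathbb E_\omega\hat H\|\le C\sqrt{\iota^{p+1}d/J^*}+C\iota^{3/2}d/J^*\le C\delta.\qquad∎$$

**Proof of Theorem 4.1.** *The update.* A GM step sends $\tilde x_m$ to $(\eta/M)\nabla\Phi(\tilde x_m)$. The projection then selects $U^+\in\mathrm{St}$ maximizing $\langle U^+,G\rangle$, where $G=\sum_m\nabla\Phi(\nu Uc_m)c_m^\top$. By the singular value decomposition, $\mathrm{range}(U^+)\supseteq\mathrm{range}(G)$.

Likely $\max_j\|w_j\|^2\le C\iota$. Since $h\in C^3$ and $g$ is bounded, Taylor's theorem gives
$$\|\nabla\Phi(x)-\nabla\Phi(0)-\nabla^2\Phi(0)x\|\le C\iota\nu^2\qquad(\|x\|\le\nu).$$
Using both identities in (1), and $M\le2d$, we obtain uniformly in $U$
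$$G=\frac{c_h\nu}d(\hat HU+E),\qquad\|E\|\le Cd^2\iota N^{-3}.\tag{2}$$

*The spectrum.* By Lemmas B.1 and B.2 and Weyl's inequality, $\hat H$ has $r$ eigenvalues of modulus at least $\lambda/2$. The others have modulus at most $\gamma\lambda/4$. Write $\hat HV=V\Lambda$ for the first $r$, with $V^\top V=I_r$, and put $Q=I-VV^\top$.

We have $\bar HB=BH_0$ with $\sigma_{\min}(H_0)\ge3\lambda/4$. The identity $QBH_0=\hat HQB+Q(\bar H-\hat H)B$ then gives $\|QB\|\le C\delta/\lambda$.

*The iteration.* We track a matrix $Z$ such that $V^\top Z=0$ and $\mathrm{range}(V+Z)\subseteq\mathrm{range}(U)$. The initial range can be realized to contain the columns of a standard Gaussian $d\times r$ matrix $G_0$, independent of $V$. Take $Z=QG_0(V^\top G_0)^{-1}$. By (A3), likely $\|Z\|\le C\sqrt{rd}$.

Suppose $V+Z=UR$ and $\|Z\|\le Cd$. Then $\|R\|\le1+\|Z\|$, so (2) and $d/N\le\delta^2$ give $\|ER\|\le\delta\le\lambda/4$. The next range contains the columns of
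$$(\hat HU+E)R\,(\Lambda+V^\top ER)^{-1}=V+Z^+,\qquad Z^+=(\hat HZ+QER)(\Lambda+V^\top ER)^{-1}.$$
Here $V^\top Z^+=0$ and $\|Z^+\|\le\gamma\|Z\|+4\delta/\lambda$. Since $\gamma\le1/2$, the induction continues.

After $\xi$ steps, $\|Z\|\le C\sqrt{rd}\,\gamma^\xi+8\delta/\lambda$. Finally, $\|(I-UU^\top)B\|\le\|Z\|+\|QB\|$. ∎

From now on we condition on such a $U$. Put $z=U^\top x$ and $q^*(z)=\mathbb E[f^*(x)\mid z]$. This is a polynomial of degree at most $p$, with $\|q^*\|\le1$. The conditional Poincaré inequality gives
$$\|f^*-q^*(U^\top\cdot)\|^2\le\mathbb E\|(I-UU^\top)B\nabla\sigma^*\|^2\le p\Delta^2.$$
By orthogonality, every square-integrable function $F$ of $z$ satisfies
$$\mathcal E(F(U^\top\cdot))\le p\Delta^2+\|F-q^*\|^2.\tag{3}$$

### B.2 $t=1$ Retraining

**Lemma B.3 (The frame).** For each $k\ge p+1$ there are $c_1,\dots,c_M$ satisfying (1) and the following.

(a) Two parallel nonzero subset sums of the $c_m$ are equal or opposite.

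(b) Every symmetric $j$-tensor with $1\le j\le p$ satisfies $\|T\|_F\le C(k\log k)^p\max_{|I|=j}|T(c_I)|$.

(c) For $|I|\le p$, the Gram matrix of $(c_m)_{m\in I}$ has spectrum in $[c,1]$. If $P_I$ projects onto their span, then
$$\sum_{m\notin I}\frac{\|P_Ic_m\|}{\|c_m-P_Ic_m\|}\le C\log k.$$

*Proof.* Let $\mathcal G\subset\mathbb R^M$ be spanned by the all-ones vector $\mathbf 1$ and $p-2$ independent standard Gaussian vectors. Let $\mathsf C=(c_1,\dots,c_M)$ be a matrix whose rows form an orthonormal basis of $\mathcal G^\perp$. Then (1) holds and $\ker\mathsf C=\mathcal G$. Almost surely, no nonzero vector of $\mathcal G$ vanishes on $p-1$ coordinates. Equivalently, any $k$ of the $c_m$ are linearly independent.

(a) Almost surely, $\mathcal G\cap\mathrm{span}(\mathbf 1,1_S,1_{S'})=\mathbb R\mathbf 1$ for all subsets $S,S'$, because $3+(p-2)\le M$. If $\mathsf C1_S=t\,\mathsf C1_{S'}\ne0$, it follows that $1_S-t1_{S'}$ is constant. Neither indicator is constant, so $|t|=1$.

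(b) For $|I|=p$, let $u_I$ be a unit vector orthogonal to the $k-1$ vectors $c_m$ with $m\notin I$. For $|I'|=p$, the number $u_I^{\otimes p}(c_{I'})$ is nonzero exactly when $I'=I$. There are $\binom Mp$ sets $I$, and this is the dimension of the space of symmetric $p$-tensors. Hence
$$T=\sum_I\frac{T(c_I)}{u_I^{\otimes p}(c_I)}\,u_I^{\otimes p}.$$
For $j=p$ it therefore suffices to bound $\sum_IZ_I$, where $Z_I=\prod_{m\in I}|\langle u_I,c_m\rangle|^{-1}$.

The unit vector $\mathsf C^\top u_I$ is supported on $I$ and orthogonal to $\mathcal G$. Up to sign, it is thus uniform on the unit sphere of the hyperplane $\{\tau\in\mathbb R^I:\sum_m\tau_m=0\}$. Let $\tau$ be standard Gaussian on this hyperplane. Dropping its largest coordinate gives
$$Z_I\overset{d}=\frac{\|\tau\|^p}{\prod_m|\tau_m|}\le\sqrt p\,\max_l\frac{\|\tau\|^{p-1}}{\prod_{m\ne l}|\tau_m|}.$$
For each $l$, use $(\tau_m)_{m\ne l}$ as coordinates on the hyperplane. For $1/2\le s<1$ this yields
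$$\mathbb EZ_I^s\le C\Big(\int_{\mathbb R}|t|^{-s}e^{-t^2/4}\,dt\Big)^{p-1}\le C(1-s)^{-(p-1)}.$$
Take $s=1-1/(2\log M)$, so that $1/s\le1+1/\log M$. By Markov's inequality, with probability at least $3/4$,
$$\sum_IZ_I\le\Big(\sum_IZ_I^s\Big)^{1/s}\le(CM^p\log^{p-1}M)^{1/s}\le C(k\log k)^p.$$

For $j<p$, apply this bound to the symmetrization $T'$ of $T\otimes e_1^{\otimes(p-j)}$. Since $\|c_m\|\le1$, each $|T'(c_I)|$ is at most $\max_{|I'|=j}|T(c_{I'})|$. The polynomials associated with $T$ and $T'$ have the same coefficients, so $\|T\|_F\le C\|T'\|_F$.

(c) The space $\mathcal G$ has an orthonormal basis consisting of $\mathbf 1/\sqrt M$ and $p-2$ vectors, each uniform on the unit sphere of $\mathbf 1^\perp$. With probability at least $3/4$, all their coordinates are $O(\sqrt{\log M/M})$. Every entry of $\mathsf C^\top\mathsf C-I$ is then $O(\log M/M)$.

For $k\ge k_0(p)$, any $p+1$ frame vectors consequently have Gram matrix at least $I/2$. For $m\notin I$, this gives $\|c_m-P_Ic_m\|^2\ge1/2$ and $\|P_Ic_m\|\le C\log M/M$. Together with $\|\mathsf C\|=1$, this proves (c) for such $k$.

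Fix one realization of all these events for each $k$. For the finitely many $k<k_0(p)$, property (c) follows after adjusting constants, because any $p+1\le k$ frame vectors are independent. ∎

Retraining on $\mathcal D_1^S$ gives $w_i^{(1)}=\rho Uv_i$, where
$$v_i=\frac{a_i}{\sqrt M}\sum_{m<M}c_m1[\langle\omega_i,c_m\rangle>0],\qquad\omega_i=\sqrt d\,U^\top w_i\sim N(0,I_k).$$
Let $v$ have this law, which does not depend on $U$. It is symmetric, its support $\mathcal V$ is finite, and $\|v\|\le1$.

**Lemma B.4 (Non-degeneracy).** If $P$ is a polynomial of degree $j\le p$ with leading tensor $T$, then
$$\mathbb EP(v)^2\ge c\,k^{-2p-j}(\log k)^{-3p}\|T\|_F^2.$$
In particular, no nonzero polynomial of degree at most $p$ vanishes on $\mathcal V$.

*Proof.* We may assume $j\ge1$. Put $\mathsf v(\omega)=\sum_{m<M}c_m1[\langle\omega,c_m\rangle>0]$. By (1), almost surely $-\mathsf v(\omega)=\mathsf v(-\omega)+c_M$. Therefore
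$$v\overset d=M^{-1/2}\sum_{m\le M}s_mc_m,$$
where $s_m=1[\langle\omega,c_m\rangle>0]$ for $m<M$, and $s_M$ is an independent fair bit.

Fix $I$ with $|I|=j$, and let $I'=I\setminus\{M\}$. Split $\omega$ into the independent parts $\omega_\parallel=P_{I'}\omega$ and $\omega_\perp=\omega-\omega_\parallel$. Put $\tau=c/\log k$. By Lemma B.3(c) and a union bound, with probability at least $1/2$,
$$|\langle\omega_\perp,c_m\rangle|>\tau\|P_{I'}c_m\|\quad\text{for all }m\notin I'.$$
Condition on such an $\omega_\perp$, and also on $s_M$ if $M\notin I$.

When $\|\omega_\parallel\|\le\tau$, all bits outside $I$ are now fixed. By the Gram bound in Lemma B.3(c), each pattern of bits on $I$ occurs together with $\|\omega_\parallel\|\le\tau$ with probability at least $c\tau^p$. So, for some $v_0$, each of the points
$$v_S=v_0+M^{-1/2}\sum_{m\in S}c_m,\qquad S\subseteq I,$$
has conditional probability at least $c\tau^p$.

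The $j$-fold finite difference of $P$ is
$$\sum_{S\subseteq I}(-1)^{j-|S|}P(v_S)=j!\,M^{-j/2}\,T(c_I).$$
Some term therefore has modulus at least $2^{-j}M^{-j/2}|T(c_I)|$. Hence $\mathbb EP(v)^2\ge c\tau^pM^{-j}T(c_I)^2$. Maximize over $I$ and apply Lemma B.3(b). ∎

### B.3 $t=2$ Teacher Training

Put $\varphi(z)=L^{-1/2}(\sigma(\rho\langle v_i,z\rangle+b_i))_{i\le L}$ and $\alpha=\sqrt L\,a$. The network is then $\langle\alpha,\varphi(z)\rangle$. Let $\phi$ be the standard normal density.

**Lemma B.5.** Let $\rho=(4\log L)^{-1/2}$ and $R=C(k\log k)^{3p}(\log L)^p$. Likely, there is $\alpha^\dagger$ with $\|\alpha^\dagger\|^2\le R$ and $\|\langle\alpha^\dagger,\varphi\rangle-q^*\|^2\le R/L$.

*Proof.* Write $q^*(z)=\sum_j\langle T_j,z^{\otimes j}\rangle$, with $T_j=\nabla^jq^*(0)/j!$. Orthonormal Hermite polynomials have modulus at most one at the origin. Applying Cauchy–Schwarz to each entry of $\nabla^jq^*$ gives
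$$\|T_j\|_F^2\le\binom{k+p-j}{p-j}\mathbb E\|\nabla^jq^*\|_F^2\le Ck^{p-j}.$$

Let $\Sigma_j$ be the second-moment operator of $v^{\otimes j}$ on symmetric tensors. It is invertible by Lemma B.4. The function $\pi_j(v)=\langle\Sigma_j^{-1}T_j,v^{\otimes j}\rangle$ satisfies
$$\mathbb E\pi_j(v)v^{\otimes j}=T_j,\qquad\mathbb E\pi_j^2\le C(k\log k)^{3p}.$$

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Put $F_j(t)=t^j\chi(t)$, so that $F_j(t)=\int F_j''(-b)\sigma(t+b)\,db$. Define
$$\pi(v,b)=\sum_j\rho^{-j}\pi_j(v)F_j''(-b)/\phi(b).$$
Then $\pi$ vanishes for $|b|>2$, $\mathbb E\pi^2\le C\rho^{-2p}(k\log k)^{3p}$, and
$$\bar F(z):=\mathbb E_{v,b}\big[\pi(v,b)\,\sigma(\rho\langle v,z\rangle+b)\big]=\sum_j\mathbb E_v\big[\pi_j(v)\langle v,z\rangle^j\chi(\rho\langle v,z\rangle)\big].$$
For $\|v\|\le1$,
$$\mathbb E_z\langle v,z\rangle^{2j}1[|\langle v,z\rangle|>1/\rho]\le Ce^{-1/(4\rho^2)}=C/L.$$
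Thus $\|\bar F-q^*\|^2\le C(k\log k)^{3p}/L$.

Set $a_i=2\pi(v_i,b_i)/L$ for the independent neurons $i\le L/2$, and $a_i=0$ otherwise. The resulting network has mean $\bar F$. Its expected squared distance from $\bar F$ is at most $C\mathbb E\pi^2/L$, and $\mathbb E\|\alpha\|^2=2\mathbb E\pi^2$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** Condition on the conclusion of Lemma B.5 and on the likely event $\|b\|^2\le CL$. Then $\mathbb E_z\|\varphi\|^4\le C$.

Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moments of $\varphi$. We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C/N$. For $\mu=C/\sqrt N$, it is therefore likely that $\|\hat\Sigma-\Sigma\|\le\mu/2$, and hence $\hat\Sigma+\mu I\succeq(\Sigma+\mu I)/2$.

Let $\hat\alpha$ minimize the training loss plus $\mu\|\alpha\|^2/2$. With $e=y-\langle\alpha^\dagger,\varphi\rangle$, the normal equations read
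$$(\hat\Sigma+\mu I)(\hat\alpha-\alpha^\dagger)=\mathbb E[e\varphi]+\Big(\frac1N\sum_ne_n\varphi_n-\mathbb E[e\varphi]\Big)-\mu\alpha^\dagger.$$
We bound the three terms in the norm $\|(\Sigma+\mu I)^{-1/2}\cdot\|$.

- Since $\mathbb E[y\mid z]=q^*$, Cauchy–Schwarz bounds the first by $\|q^*-\langle\alpha^\dagger,\varphi\rangle\|\le\sqrt{R/L}$.
- Since $\mathbb Ee^2\|\varphi\|^2\le CR$, the second is likely at most $C\sqrt{R/(N\mu)}$.
- The third is at most $\sqrt{\mu R}$.

Taking the inner product of the normal equations with $\hat\alpha-\alpha^\dagger$ gives
$$\|\Sigma^{1/2}(\hat\alpha-\alpha^\dagger)\|^2\le CR(L^{-1}+N^{-1/2}).$$

The objective is $\mu$-strongly convex and $C$-smooth in $\alpha$, and likely $\|\hat\alpha\|^2\le C/\mu$. Gradient descent from zero with step size $c$ thus comes within squared distance $N^{-1/2}$ of $\hat\alpha$ in $O(\sqrt N\log N)$ steps. In the variable $a$, the step size is $c/L$ and the weight decay is $\mu L$. Lemma B.5, inequality (3) and $k\le(p+1)r$ complete the proof. ∎

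### B.4 $t=2$ Distillation and Retraining

After retraining on both datasets, the network equals $\sum_m\hat y_mK_L(\hat z_m,\rho z)$, where
$$K_L(\hat z,t)=\frac1L\sum_i\sigma(\langle v_i,\hat z\rangle+b_i)\,\sigma(\langle v_i,t\rangle+b_i).$$
The mean kernel is
$$K(\hat z,t)=\mathbb E_v\,\kappa(\langle v,\hat z\rangle,\langle v,t\rangle),\qquad\kappa(s,u)=\mathbb E_b\,\sigma(s+b)\sigma(u+b).$$

**Lemma B.6.** For $s\ne0$, the function $\kappa(s,\cdot)$ is smooth near zero. The derivatives $\kappa_j(s)=\partial_u^j\kappa(s,0)$ are smooth on $\mathbb R\setminus\{0\}$. On that set, $G_j(s)=\kappa_j(s)+(-1)^j\kappa_j(-s)$ satisfies
$$G_0''(s)=|s|\phi(s),\qquad G_1''(s)=-\mathrm{sign}(s)\phi(s).$$
For $j\ge2$ there is $\beta_j\ne0$ such that $G_j(s)=\beta_j|s|$ if $j$ is even, and $G_j(s)=\beta_j\,\mathrm{sign}(s)$ if $j$ is odd.

*Proof.* We have $\partial_u\kappa=\int_{-u}^\infty\sigma(s+b)\phi(b)\,db$ and $\partial_u^2\kappa=\sigma(s-u)\phi(u)$. Hence $\kappa_0''(s)=\sigma(-s)\phi(s)$ and $\kappa_1''(s)=1[s<0]\phi(s)$. For $j\ge2$,
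$$\kappa_j(s)=1[s>0]\big(s\,\phi^{(j-2)}(0)-(j-2)\phi^{(j-3)}(0)\big),$$
where the last term is absent for $j=2$. The derivatives of $\phi$ at zero vanish exactly in odd orders. ∎

Call $\hat z$ *admissible* if $\langle v,\hat z\rangle\ne0$ for every $v\in\mathcal V\setminus\{0\}$. For such $\hat z$, the function $K(\hat z,\cdot)$ is smooth near zero. Let $\mathcal J_{\hat z}$ be its Taylor polynomial of degree $p$.

**Lemma B.7 (The anchors).** There are admissible $\hat z_1,\dots,\hat z_D$ such that the $\mathcal J_{\hat z_m}$ form a basis of the polynomials of degree at most $p$ on $\mathbb R^k$.

*Proof.* It suffices to show that a linear functional annihilating every $\mathcal J_{\hat z}$ is zero. Write the functional as $F\mapsto\sum_{j\le p}P_j(\nabla)F(0)$, with $P_j$ homogeneous of degree $j$. For every admissible $\hat z$,
$$\Pr(v=0)\,P_0\,\kappa(0,0)+\sum_{u\in\mathcal V\setminus\{0\}}\Pr(v=u)\sum_jP_j(u)\,\kappa_j(\langle u,\hat z\rangle)=0.\tag{4}$$

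Fix $u\in\mathcal V\setminus\{0\}$. By Lemma B.3(a), we can choose $\hat z_0\perp u$ that is not orthogonal to any element of $\mathcal V\setminus\{0,\pm u\}$. The point $\hat z_0+su/\|u\|^2$ is admissible for small $s\ne0$. Along this line, all terms of (4) except those of $\pm u$ are smooth across $s=0$. Since $u$ and $-u$ have the same positive probability, $\sum_jP_j(u)G_j(s)$ extends smoothly across zero.

By Lemma B.6, its second derivative for $s\ne0$ is
$$\big(P_0|s|-P_1(u)\,\mathrm{sign}(s)\big)\phi(s).$$
Smoothness forces $P_0=P_1(u)=0$. The function itself is then
$$|s|\sum_{j\ge2\text{ even}}\beta_jP_j(u)+\mathrm{sign}(s)\sum_{j\ge3\text{ odd}}\beta_jP_j(u),$$
so both sums vanish.

Thus $P_1+\sum_{j\ge2}\beta_jP_j$ vanishes on $\mathcal V\setminus\{0\}$, and also at zero. By Lemma B.4 it is the zero polynomial. Hence every $P_j$ is zero. ∎

**Proof of Theorem 4.3.** In this proof, $C_k$ denotes constants depending only on $(k,p)$.

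*Labels parametrize polynomials.* Let $\psi(z)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $p$. We identify a polynomial with its coefficient vector in this basis. Put $\mathcal J=(\mathcal J_{\hat z_m})_m$.

By Lemma B.7 there is an invertible $Y$ with $\psi(z)=Y^\top\mathcal J(\rho z)$. Dilation by $\rho$ multiplies each monomial by a factor in $[\rho^p,1]$. Hence $\|Y\|\le C_k\rho^{-p}$ and $\|Y^{-1}\|\le C_k$. With labels $\hat y=Yq$, the retrained network is
$$\langle q,\psi(z)+R_L(z)\rangle,\qquad R_L(z)=Y^\top\big(K_L(\hat z_m,\rho z)-\mathcal J_{\hat z_m}(\rho z)\big)_{m\le D}.$$

For all $t$, we have $|K(\hat z_m,t)-\mathcal J_{\hat z_m}(t)|\le C_k\|t\|^{p+1}$. This follows from Taylor's theorem near zero and from the linear growth of $K$ elsewhere. The $L/2$ pairs of neurons are independent, so $\mathrm{Var}\,K_L(\hat z_m,t)\le C_k(1+\|t\|^2)/L$. For $A$ large enough in terms of $(k,p)$, and $L\ge\rho^{-2p-2}$, we obtain
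$$\mathbb E\|R_L(z)\|^2\le C_k\big(\rho^2+\rho^{-2p}/L\big)\le\varepsilon.\tag{5}$$
The expectation is over $z$, the initialization and the biases.

*The PM minimizer.* Let $\Psi$ and $\mathsf R$ have rows $\psi(z_n)$ and $R_L(z_n)$, and put $e_n=y_n-q^*(z_n)$. By (A1),
$$\big\|\mathbb E\|\psi\|^2\psi\psi^\top\big\|\le CD,\qquad\big(\mathbb E\max_n\|\psi(z_n)\|^4\big)^{1/2}\le CD\iota^p.$$
So (A2) and $N\ge CD\iota^{p+1}$ make $\|\Psi^\top\Psi/N-I\|\le1/2$ likely.

We also have $\mathbb E[e_n\mid z_n]=0$ and $\mathbb Ee_n^2\|\psi(z_n)\|^2\le CD$. Together with (5), these make the following bounds likely:
$$\|\Psi^\top e\|^2\le CND,\qquad\|e\|^2\le CN,\qquad\|\mathsf R\|_F^2\le CN\varepsilon.$$
Since $\varepsilon\le c$, all singular values of $\tilde\Psi=\Psi+\mathsf R$ lie in $[\sqrt N/2,2\sqrt N]$.

The PM objective is $\|\tilde\Psi q-y\|^2/(2N)$. Its minimizer $\hat q$ satisfies
$$\hat q-q^*=(\tilde\Psi^\top\tilde\Psi)^{-1}\big(\Psi^\top e+\mathsf R^\top e-\tilde\Psi^\top\mathsf Rq^*\big).$$
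Therefore $\|\hat q-q^*\|^2\le C(D/N+\varepsilon)$.

*Finitely many steps.* As a function of $\hat y$, the objective is a quadratic with condition number at most $16\|Y\|^2\|Y^{-1}\|^2\le C_k\rho^{-2p}=C_kA^p\varepsilon^{-p}$. Its value at zero is at most $C$. Gradient descent therefore reaches suboptimality $\varepsilon$ in $C\,C_kA^p\varepsilon^{-p}\log(1/\varepsilon)$ steps. In the step count of Theorem 4.3, and only there, the leading constant is accordingly allowed to depend on $k$.

By strong convexity in $q$, the output $\hat y=Yq$ satisfies $\|q-q^*\|^2\le C(D/N+\varepsilon)$. In particular, $\|q\|\le C$.

*Fresh retraining.* The matrix $Y$ depends on neither the width nor the initialization. The new network is thus $\langle q,\psi+R_{L'}\rangle$, and by (5) likely $\mathbb E_z\|R_{L'}(z)\|^2\le C\varepsilon$. Its squared distance from $q^*$ is at most $C(D/N+\varepsilon)$. Apply (3). ∎

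### B.5 Memory Complexity

**Proof of Theorem 4.4.** Apply Theorem 4.3 with $\xi=\lceil\log_2N\rceil$. The stated sample size gives error $C\varepsilon$. Both datasets are determined by $U$ and $\hat y$, which contain $kd+D$ numbers.

For the bit count, round $U$ to a point $U'$ of a $\sqrt\varepsilon$-net of $\mathrm{St}$ in operator norm. Round $q=Y^{-1}\hat y$ to a point $q'$ of a $\sqrt\varepsilon$-net of the ball of radius $C$. By the volume bound, there are at most $(C/\sqrt\varepsilon)^{kd+D}$ such pairs.

Build the datasets from $U'$ and $Yq'$. Bound (5) holds for every element of $\mathrm{St}$, so the retrained network is likely within $C\sqrt\varepsilon$ of $q'(U'^\top\cdot)$. By (A1) and $\|U^{\otimes j}-U'^{\otimes j}\|\le j\|U-U'\|$,
$$\|q(U^\top\cdot)-q'(U'^\top\cdot)\|\le p\|U-U'\|\|q\|+\|q-q'\|\le C\sqrt\varepsilon.$$
Replace $\varepsilon$ by $\varepsilon/C$. Finally, $kd+D\le C(rd+\binom{r+p}p)$, because $k=r$ unless $r\le p$. ∎

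## Appendix C. Proof of Main Theorems: Lower Bounds

**Proof of Theorem 4.5.** Put $u_m=\eta_1\tilde y_m\tilde x_m/M_1$. Every retrained weight has the form $\pm\sum_ms_mu_m$ with $s_m\in\{0,1\}$. The $j$-th Hermite tensor of $\sigma(\langle w,\cdot\rangle+b)$ is a multiple of $w^{\otimes j}$.

(a) The matrix $\mathsf H_2(f_\theta)$ has rank at most $M_1<r$. By (A1) and the Eckart–Young theorem,
$$\mathcal E(f_\theta)\ge\tfrac12\|H-\mathsf H_2(f_\theta)\|_F^2\ge\lambda^2/2.$$

(b) After padding with zero vectors, we may assume there are $n=r+p-3$ vectors $u_m$. Put $u_m'=B^\top u_m$. Expanding and using $s_m^2=s_m$ gives
$$\Big(\sum_ms_mu_m'\Big)^{\otimes p}=\sum_{1\le|I|\le p}\Big(\prod_{m\in I}s_m\Big)E_I(u').$$
Here each $E_I(u')$ is a symmetric tensor that depends polynomially on $u'$ and does not depend on $s$.

Hence $(B^\top)^{\otimes p}\mathsf H_p(f_\theta)$ lies in the image of the polynomial map $(u',t)\mapsto\sum_It_IE_I(u')$. The domain has dimension $nr+\sum_{j=1}^p\binom nj$, and the target space has dimension $\binom{n+2}p$. The second number exceeds the first by
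$$\binom n{p-1}-nr-\sum_{j=1}^{p-3}\binom nj.$$
For $p\ge4$ this is positive when $r$ is large. For $p=4$ it equals $(r+1)(r^2-7r-6)/6$, which is positive for $r\ge8$.

The coordinates of the map are then algebraically dependent, so its image lies in a proper algebraic set $\mathcal Z$. The map $(B^\top)^{\otimes p}$ is a contraction and sends $\mathsf H_p(f^*)$ to $\mathsf H_p(\sigma^*)$. The claim follows from (A1). ∎

**Proof of Theorem 4.6.** Let $\mathcal F$ be a finite family of targets with $\lambda\ge r^{-1/2}$ and pairwise distances greater than $2\sqrt\varepsilon$. Once the decoder's randomness is fixed, each of the $2^{\mathsf b}$ messages succeeds for at most one member of $\mathcal F$. Summing the success probabilities gives $|\mathcal F|/2\le2^{\mathsf b}$. We construct two such families.

*Varying the subspace.* For a rank-$r$ orthogonal projection $\Pi$, let $f_\Pi(x)=(x^\top\Pi x-r)/\sqrt{2r}$. It has norm one and $\lambda=\sqrt{2/r}$. Moreover, $\|f_\Pi-f_{\Pi'}\|^2=\|\Pi-\Pi'\|_F^2/r$. By (A4), we obtain $|\mathcal F|\ge(c/\sqrt\varepsilon)^{n_1}$ with $n_1=r(d-r)$.

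*Varying the link.* Fix $\Pi$. Let $g$ range over the polynomials of $\Pi x$ of degree at most $p$ with $\mathsf H_2(g)=0$ and $\|g\|^2\le1/2$. These form a ball of dimension $n_2=\binom{r+p}p-\binom{r+1}2$.

The target $\sqrt{1-\|g\|^2}\,f_\Pi+g$ has norm one and $\lambda\ge r^{-1/2}$. Two such targets are at distance at least $\|g-g'\|$. The volume bound gives $|\mathcal F|\ge(c/\sqrt\varepsilon)^{n_2}$.

Since $r\le d/2$, we have $rd\le2n_1$ and $\binom{r+1}2\le n_1$. Thus $rd+\binom{r+p}p\le4\max(n_1,n_2)$. Taking logarithms proves the theorem. ∎
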